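# BROUWER'S THEOREM, LOCAL SEARCH AND THE MAXIMUM PRINCIPLE FOR PIECEWISE LINEAR DISCRETE TIME CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A maximum principle asserts that a feasible process without multipliers can be improved. We study the cost of finding the improvement in fixed-time discrete problems with piecewise linear data and with controls that enter linearly from polyhedra. For Clarke's version of the principle, either an exactly feasible improvement or multipliers accurate to $\varepsilon$ can be found in time polynomial in the input and in $L/\varepsilon$, where $L$ is a Lipschitz constant. Given a linear approximation for which Halkin's version fails, finding an improvement is PPAD-complete, and so equivalent to computing Brouwer fixed points. Given ascent directions showing that Mordukhovich's version fails, it is PLS-complete, and so equivalent to local search. Given both, it is complete for the intersection of these classes. The hard instances are polynomially conditioned.

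## Introduction

Whether the maximum principle is at bottom a topological theorem is an old question. Halkin [10] derived the discrete principle from Brouwer's theorem. Magnanti [19] then showed that the implicit function theorem and a separating hyperplane suffice when the equality constraints are continuously differentiable in the state.

Without continuous differentiability the subject divides. Halkin's later results [11], [12] approximate the data at the reference point alone, and rest on Brouwer's theorem. The multiplier rules of Clarke [4] and Mordukhovich [21] use derivatives at all nearby points, and are usually proved by penalization or by a variational principle. Sussmann [25] has emphasized this division, and an example of Bressan [2] shows that the hypotheses of the two theories cannot be freely combined. That example does not tell us whether each method is needed for its own theorem, or whether a simpler argument has again been overlooked.

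We approach the question by asking what each principle computes. Read in the contrapositive, each promises a feasible process that is strictly better than the reference process. For piecewise linear problems with linear, polyhedrally constrained controls, we obtain the following.

1. Clarke's version can be carried out by a deterministic algorithm. It finds an improvement, or multipliers accurate to $\varepsilon$, in time polynomial in the input and in $L/\varepsilon$.
2. Given evidence that Halkin's version fails, finding an improvement is PPAD-complete, already with three state variables.
3. Given evidence that Mordukhovich's version fails, finding an improvement is PLS-complete, already with one nonlinear constraint. For fixed state dimension, however, this version has an algorithm like that in 1.
4. Given both kinds of evidence, the problem is complete for PPAD $\cap$ PLS.

The evidence is defined in Section I. No minimum gain is demanded of the improvement. It follows that, in the sense of polynomial reductions, local search cannot replace Brouwer's theorem in Halkin's principle unless PPAD $\subseteq$ PLS. Likewise Brouwer's theorem cannot replace local search in Mordukhovich's principle unless PLS $\subseteq$ PPAD. Section IV adds a separation for general Lipschitz data that needs no complexity assumption.

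The closest earlier work concerns the search for stationary points. For smooth functions and exponentially small tolerances, that search is complete for PPAD $\cap$ PLS on a box [6] and for PLS on the whole space [14]. For Lipschitz functions, Kornowski and Shamir [17] give exponential oracle lower bounds for getting near a stationary point. Stationarity in Goldstein's weaker sense [7] can be reached efficiently [16], [26], also under inequality constraints [9]. The inner loop of our first algorithm is adapted from this last line of work. What we add to it is equality constraints and exact feasibility.

Our main construction is Lemma 4. It encodes an arbitrary local search problem in a function with a small Lipschitz constant and, except at the origin, an easily found direction of steep ascent. Its binary counter is related to the downward self-reduction of local search in [13]. The companion Lemma 3, which rescales a fixed-point problem, is elementary and its idea is probably folklore.

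We use the following notation. Juxtaposition denotes inner and matrix products, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the maximum norm. The projection on a closed convex set $K$ is $\Pi_K$, and $\operatorname{clip}$ is the projection on $[0,1]^d$. The polar of a cone $K$ is $K^\circ$. We write $\phi'(z;v)$ for a one-sided directional derivative and $\partial$ for the limiting subdifferential [21], [24].

Reductions are polynomial time reductions between search problems. PPAD is the class of [22]. PLS [15] consists of the problems reducible to the following one.

> *Local search.* Given Boolean circuits for maps $\sigma:Y\to Y$ and $\operatorname{val}:Y\to\{0,\dots,2^k-1\}$ on the set of *labels* $Y=\{-1,1\}^k$, find a *terminal* label, that is, a label $s$ with $\operatorname{val}(\sigma(s))\le \operatorname{val}(s)$.

Our problems carry hypotheses on their inputs. We call such a problem complete for a class if its valid instances reduce to a member of the class and every member of the class reduces to its valid instances.

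Two groups of known results will be needed. A *linear circuit* is built from rational constants, sums, maxima and multiplications by rational constants.

**Lemma 1 (Fixed points):**

(a) [5], [22] *Consider self-maps $\Theta$ of rational boxes that can be evaluated in polynomial time. Given a Lipschitz constant and $\delta>0$ in binary, finding a rational $y$ with $|\Theta(y)-y|\le\delta$ reduces to a problem in PPAD.*

(b) [3], [20] *It is PPAD-hard to find a fixed point of a map $\psi:[0,1]^2\to[0,1]^2$ given by a linear circuit.*

(c) [23] *For some rational constant $\gamma\in(0,1)$ it is PPAD-hard to find $y\in[0,1]^d$ with $\|y-\psi(y)\|\le\gamma$, where $\psi(y)=\operatorname{clip}(My+c)$ and the entries of $M$ and $c$ lie in $[-1,1]$.*

Part (c) restates the hardness of approximate equilibria in threshold games. There $\psi^i(y)$ is the clipped value of $y^i$ plus the threshold minus the sum over the in-neighbors of $i$.

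**Lemma 2** [18]: *A rational convex quadratic function that is bounded below on a nonempty rational polyhedron can be minimized over it exactly in polynomial time.*

## I. Problem Statement

We consider the problem of [19] with controls entering linearly.

**Problem P:** Choose states $x_0,\dots,x_T\in\mathbb R^n$ and controls $u_0,\dots,u_{T-1}$ to

$$
\begin{aligned}
\max\ & g_0(x_T)\\
\text{subject to }\ & h(x_0)=0,\qquad g(x_T)=0,\\
& x_{t+1}-x_t=f_t(x_t)+B_tu_t,\quad u_t\in\Omega_t &&(t=0,\dots,T-1),\\
& q_t(x_t)\le 0 &&(t=0,\dots,T).
\end{aligned}
$$

Suppose that the data are piecewise affine and the $\Omega_t$ are polyhedra. Move a feasible reference process to the origin, give it objective value zero, and discard the inactive inequalities. Near the origin the data are then positively homogeneous and the control sets are cones. We take the problem in this local form.

A *procedure* is a program supplied with an integer $D$ in unary. On a rational argument of length $s$ it is stopped after $(Ds)^4$ steps. A map is *presented* if it comes with a procedure that returns, for each rational $x$, a *piece* $(K,A)$ written in at most $D$ bits. Here $K$ is a closed polyhedral cone containing $x$, and the map agrees on $K$ with the matrix $A$.

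The finitely many pieces cover the space. A presented map is therefore positively homogeneous and Lipschitz, with a constant of polynomial length. Conversely, suppose that a continuous map is evaluated in polynomial time by testing the signs of linear forms and then applying a matrix, all of polynomial length. It can be presented by taking for $K$ the closure of the set on which the tests have the observed outcomes.

Our hypotheses are:

H1) The $B_t$ are rational matrices and the $\Omega_t$ are cones given by finitely many rational linear inequalities.

H2) The maps $g_0,g,h,f_t,q_t$ are presented.

Collect the states and controls in $z\in\mathbb R^N$. Then P takes the form

$$
\max F(z)\quad\text{subject to}\quad G(z)=0,\quad Q(z)\le0,\quad z\in C, \tag{P$'$}
$$

where $G$ includes the expressions $x_t+f_t(x_t)+B_tu_t-x_{t+1}$, and the cone $C$ expresses $u_t\in\Omega_t$. The map $\Phi=(F,G,Q)$ is presented. An *improvement* is a feasible $z$ with $F(z)>0$.

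Multipliers range over the cone
$$\Lambda=\{\lambda=(\beta_0,\beta,\mu):\ \beta_0\ge0,\ \mu\le0\}.$$
The adjoint vectors $p_1,\dots,p_T$ are the parts of $\beta$ that belong to the dynamics. The Lagrangian separates as
$$\lambda\Phi(z)=\sum_{t=0}^T\ell_t(x_t)+\sum_{t=0}^{T-1}p_{t+1}B_tu_t ,$$
where $\ell_t(x)=(p_{t+1}-p_t)x+p_{t+1}f_t(x)+\mu_tq_t(x)$ for $0<t<T$.

For smooth data, the maximum principle says that if there is no improvement, then some nonzero $\lambda\in\Lambda$ has $\nabla\ell_t(0)=0$ for all $t$ and $p_{t+1}B_tu\le0$ on $\Omega_t$. The first conditions are the adjoint equations and the transversality conditions. The second is maximization of the Hamiltonian. Each of the nonsmooth versions below also asserts that, if there is no improvement, a nonzero $\lambda\in\Lambda$ satisfies a certain condition.

**1) Clarke's version.** There is a convex combination $A$ of the matrices of full-dimensional pieces of $\Phi$ such that
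$$\lambda Av\le\varepsilon|\lambda||v|\quad\text{for all }v\in C, \tag{1}$$
with $\varepsilon=0$. These matrices $A$ form Clarke's generalized Jacobian at the origin. If (1) holds with $\varepsilon>0$, we say that the version holds *within* $\varepsilon$.

**2) Halkin's version.** For a given matrix $A$ and $\eta\ge 0$ with
$$|\Phi(z)-Az|\le\eta|z|\quad\text{for all }z\in C, \tag{2}$$
inequality (1) holds with $\varepsilon=\eta$. This is the rule for a set-valued derivative [12] that is a ball. The radius $\eta$ is needed here because a piecewise linear map that is differentiable at a point is affine near it. Section IV treats data that are differentiable in the ordinary sense.

**3) Mordukhovich's version.** For all $t$, and with $\varepsilon=0$,
$$\operatorname{dist}\big(0,\partial(-\ell_t)(0)\big)\le\varepsilon|\lambda|,\qquad p_{t+1}B_tu\le\varepsilon|\lambda||u|\quad(u\in\Omega_t). \tag{3}$$
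Under H2 the regular subdifferential of $-\ell_t$ takes finitely many values, and $\partial(-\ell_t)(0)$ is their union. So (3) with $\varepsilon=0$ says exactly that $\lambda\Phi$ has a local maximum somewhere on $C$.

Denying the last two conditions gives two search problems.

**Problem $I_H$:** We are given P, a rational pair $(A,\eta)$ satisfying (2), and a positive integer $\kappa$ in binary such that
$$|\Pi_C(\lambda A)|\ge(\eta+1/\kappa)|\lambda|\quad\text{for all }\lambda\in\Lambda. \tag{4}$$
Find an improvement.

**Problem $I_M$:** We are given P such that for every nonzero $\lambda\in\Lambda$ and every $z\in C$ there is a direction $v$, feasible for $C$ at $z$, with
$$\lambda\Phi'(z;v)>0. \tag{5}$$
We are also given a procedure that finds such a $v$ for rational $\lambda$ and $z$. Find an improvement.

By compactness, (4) holds for some $\kappa$ exactly when Halkin's condition fails for $(A,\eta)$. Similarly, (5) is exactly the failure of Mordukhovich's condition. An instance has *conditioning* $\kappa$ if $\Phi$ is $\kappa$-Lipschitz and, respectively, (4) holds or the directions in (5) satisfy $\lambda\Phi'(z;v)\ge|\lambda||v|/\kappa$.

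**Remark 1:** A program of the form P$'$ with data $\Phi_0$ and $C=\mathbb R^n$ becomes a control problem if we take $T=1$, $x_0=0$, $x_1-x_0=u_0\in\mathbb R^n$, and apply $\Phi_0$ to $x_1$. In the variables $(x_1,\,x_0,\,x_0+u_0-x_1)$, the resulting $\Phi$ is the product of $\Phi_0$ with an identity map. This change of variables and its inverse have norm at most 2. Two consequences follow.

(i) If $|\Phi_0(x)-A_0x|\le|x|/4$ and $|\lambda_0A_0|\ge|\lambda_0|$ for all multipliers $\lambda_0$ of $\Phi_0$, then (2) and (4) hold for $\Phi$ with $\eta=1/4$ and any $\kappa\ge4$.

(ii) Ascent directions for $\Phi_0$ give ascent directions for $\Phi$, and the conditioning changes by a bounded factor. If $|\lambda_0|\ge|\lambda|/2$, move the first new variable in the given direction. Otherwise move the other two along their multipliers.

## II. Complexity of the Discrete Maximum Principle

We begin with two facts about presented maps.

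**Remark 2:** Given rational $z$ and $v$, we can find each of the following in polynomial time:

(i) a full-dimensional piece containing $z$ and $z+tv$ for some $t>0$;

(ii) a full-dimensional piece $(K,A)$ with $\lambda Av<\theta$, provided that $\lambda\Phi(z+\tau v)-\lambda\Phi(z)<\tau\theta$ for given rational $\lambda$, $\theta$ and $\tau>0$.

**Proof:** (i) Put $z(t)=z+tv+(t^2,t^3,\dots,t^{N+1})$. For every nonzero linear form $c$ that can occur in a piece, $cz(t)$ is a nonzero polynomial in $t$ with coefficients of polynomial length. We can therefore compute one $t>0$, of polynomial length, at which all the $cz(t)$ and $c(z+tv)$ have the sign of their first nonzero coefficient. The piece returned at $z(t)$ has all its nontrivial inequalities strict there, and it contains $z$ and $z+tv$.

(ii) The breakpoints of $s\mapsto\lambda\Phi(z+sv)$ are among the numbers $-cz/cv$. These have polynomial length, so distinct ones are at least a known distance apart, itself of polynomial length. Bisect $[0,\tau]$, always keeping a half with average slope below $\theta$, until the interval $[s_1,s_2]$ is shorter than that distance. It has at most one breakpoint. Hence the right slope at $s_1$ or the left slope at $s_2$ is below $\theta$. Apply (i) to $(z+s_1v,v)$ and to $(z+s_2v,-v)$. ∎

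**Remark 3:** Let $e=(1,0,0)$, partitioned like $(F,G,Q)$, and define
$$\lambda(z)=\Pi_\Lambda(e-\Phi(z)),\qquad \rho(z)=|\lambda(z)|=\operatorname{dist}(e-\Phi(z),\Lambda^\circ).$$
Then $\rho(z)=0$ means $F(z)\ge1$, $G(z)=0$ and $Q(z)\le0$. So a zero of $\rho$ in $C$ is an improvement. Since $e-\Phi(z)-\lambda(z)\in\Lambda^\circ$, we have for every $z'$
$$\rho(z')^2\le|\lambda|^2-2\lambda\Delta+|\Delta|^2,\qquad\text{where }\lambda=\lambda(z),\ \Delta=\Phi(z')-\Phi(z). \tag{6}$$

For a piece $(K,A)$, minimizing $\rho^2$ over $K\cap C$ means minimizing $|e-Az-y|^2$ over $z\in K\cap C$ and $y\in\Lambda^\circ$. Lemma 2 does this. There is thus an integer $\omega\ge1$, polynomial in the input length, such that the minimizer found has at most $\omega$ bits and the minimum is either zero or at least $2^{-\omega}$. To *polish* a rational point of $C$ is to replace it by this minimizer for a piece containing it. Polishing does not increase $\rho$.

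The next two lemmas supply the hard instances.

**Lemma 3 (First Encoding Lemma):** *Let $\psi:[0,1]^d\to[0,1]^d$ be $L_\psi$-Lipschitz. Put $\Psi(b,y)=b\,\psi(\operatorname{clip}(y/b))$ for $b>0$, and $\Psi(0,y)=0$.*

(i) *We have $|\Psi(b,y)|\le b\sqrt d$. Moreover $\Psi$ is $L_\psi$-Lipschitz in $y$ and $(1+L_\psi)\sqrt d$-Lipschitz in $b$.*

(ii) *If $b>0$, $\gamma\ge0$ and $\|y-\Psi(b,y)\|\le\gamma b$, then $y^*=\operatorname{clip}(y/b)$ satisfies $\|y^*-\psi(y^*)\|\le\gamma$.*

(iii) *The map $r(a,y)=y-\Psi(|a|/(8d),y)$ satisfies $|r(a,y)-y|\le|a|/8$. It can be presented if $\psi$ is given by a linear circuit.*

**Proof:** In (i), only the dependence on $b$ needs comment. For $0<b<b'$, each coordinate of $\operatorname{clip}(y/b)-\operatorname{clip}(y/b')$ has absolute value at most $(b'-b)/b'$, and the stated constant follows. For (ii), note that $\operatorname{clip}$ is nonexpansive in the maximum norm and fixes $\psi(y^*)$. The bound in (iii) follows from (i). A circuit for $\Psi$ is obtained from one for $\psi\circ\operatorname{clip}$ by replacing each additive constant $c$ by $cb$. ∎

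**Lemma 4 (Second Encoding Lemma):** *Let a local search instance be given, together with a label $s_*$ that is not terminal. One can construct in polynomial time a presented function $\Gamma(a,w)$ of $a\in\mathbb R$ and $w=(w_1,\dots,w_k)\in(\mathbb R^k)^k$ with the following properties.*

(i) *$\Gamma(a,0)=0$. The function is $1$-Lipschitz in $a$ and $3\sqrt k$-Lipschitz in $(a,w)$.*

(ii) *If $\Gamma(a,w)>|a|$, then the sign vector of some $w_j$ is a terminal label.*

(iii) *For every $(a,w)\ne0$ there is a $\xi$ with $|\xi|\le\sqrt k$ and $\Gamma'((a,w);(0,\xi))\ge1/2$. For rational $(a,w)$ it can be found in polynomial time.*

**Proof:** For a label $s$ and $0\le j\le k$, let
$$c_j(s)=2^{-j}\lfloor2^{j-k}\operatorname{val}(s)\rfloor .$$
This is $2^{-k}\operatorname{val}(s)$ truncated to $j$ binary places. Call $w_j$ the $j$th *register*, and let $m_j$ be the smallest absolute value of its coordinates. If $m_j>0$, the register *carries* the label $s_j=\operatorname{sgn}w_j$. Put $S_0=0$ and

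$$
S_j=\begin{cases}
S_{j-1}, & m_j=0,\\
S_{j-1}+2^jm_j, & m_j>0,\ s_j\text{ terminal},\\
\max\big\{S_{j-1},\ \min\{S_{j-1}+2^jm_j,\ |a|\,c_j(s_j)\}\big\}, &\text{otherwise.}
\end{cases}
$$

Thus a register can lift the running level, but a nonterminal label cannot lift it above its own truncated value. Define
$$\Gamma(a,w)=\sum_{j=1}^k\Big(2^{-j}S_j-\tfrac12\|w_j\|\Big).$$

In every case $0\le S_j-S_{j-1}\le2^jm_j$, so $S_j$ is continuous where a label changes. It is evaluated by sign tests on linear forms with coefficients of $O(k)$ bits. Hence $\Gamma$ is presented.

Each $S_j$ is $1$-Lipschitz in $a$. The recursion is nondecreasing and $1$-Lipschitz in $S_{j-1}$, and it is $2^j$-Lipschitz in $w_j$. So $\Gamma$ is $1$-Lipschitz in $a$, and its Lipschitz constant in $w_j$ is at most $\frac12+\sum_{i\ge j}2^{j-i}\le\frac52$. This gives (i). If no terminal label is carried, then $S_j\le|a|$ for all $j$. This gives (ii).

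For (iii) we use two kinds of move on a single register $j$. Neither affects $S_i$ for $i<j$. Neither lowers $S_j$, and so neither lowers any later $S_i$.

*Clearing.* If $w_j\neq0$ and $S_j=S_{j-1}$, move $w_j$ in the direction $-w_j/\|w_j\|$. The value $S_j$ cannot fall below $S_{j-1}$, and $\|w_j\|$ decreases at unit rate. So $\Gamma$ increases at rate at least $1/2$.

*Raising.* Move $w_j$ in the direction of the label that it carries or, if $w_j=0$, in the direction of a chosen label. Both $m_j$ and $\|w_j\|$ increase at unit rate. If $S_j$ increases at rate $2^j$, then $\Gamma$ increases at rate at least $1-1/2$.

If some register carries a terminal label, raise it. Suppose that none does. If $a=0$, then every $S_j$ is zero and some register is nonzero, so we clear it.

There remains the case $a\ne0$. Choose a label of largest value among $s_*$ and the carried labels, and let $s$ be its image under $\sigma$. Then $\operatorname{val}(s)$ is positive and exceeds the value of every carried label. Consequently $S_j\le|a|c_j(s)$ for all $j$, with equality for $j=0$ and strict inequality for $j=k$. Let $j$ be the first index with strict inequality. Since $S_{j-1}\le S_j$,
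$$S_{j-1}=|a|\,c_{j-1}(s),\qquad c_j(s)=c_{j-1}(s)+2^{-j}. \tag{7}$$
There are three possibilities.

* If $w_j=0$, raise the register with the label $s$. By (7), $S_j$ increases at rate $2^j$, whether or not $s$ is terminal.
* If $w_j\ne0$ and $S_j=S_{j-1}$, clear the register.
* If $S_j>S_{j-1}$, the register carries a label with $c_j(s_j)>c_{j-1}(s)$. Both numbers are multiples of $2^{-j}$, so (7) gives $c_j(s_j)\ge c_j(s)$. Hence $S_j<|a|c_j(s_j)$, and therefore $S_j=S_{j-1}+2^jm_j$. Raising the register increases $S_j$ at rate $2^j$.

In each case $\xi$ is supported on one register and has maximum norm 1. ∎

We can now compare the three versions.

**Theorem 1:** *Assume H1 and H2.*

(a) *Let an integer Lipschitz constant $L\ge1$ for $\Phi$ and a rational $\varepsilon\in(0,1]$ be given. A deterministic algorithm returns either an improvement or a pair $(\lambda,A)$ satisfying Clarke's version within $\varepsilon$. Its running time is polynomial in the input length and in $L/\varepsilon$.*

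(b) *$I_H$ is PPAD-complete. It remains hard with $T=1$, $n=3$, linear dynamics and objective, two terminal equations, and conditioning $8$.*

(c) *$I_M$ is PLS-complete. It remains hard with $T=1$, linear dynamics and objective, one terminal inequality, and conditioning $O(n^{1/4})$.*

**Proof of (a):** Start at $z=0$, where $\rho=1$, and put $\tau=\varepsilon^2/(2L^4)$. We describe one round, which begins at a point $z\in C$ with $\lambda=\lambda(z)\ne0$.

Let $A_1$ be the matrix of any full-dimensional piece. Given $A_1,\dots,A_i$, put
$$\bar A_i=(A_1+\dots+A_i)/i,\qquad v_i=\Pi_C(\lambda\bar A_i).$$
All these matrices have norm at most $L$, so $|v_i|\le L|\lambda|$. For $v\in C$ we have $\lambda\bar A_iv\le v_iv$. If $|v_i|\le\varepsilon|\lambda|$, we may therefore return $(\lambda,\bar A_i)$. Otherwise test whether
$$\lambda\Phi(z+\tau v_i)-\lambda\Phi(z)\ge\tau\varepsilon^2|\lambda|^2/2. \tag{8}$$

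If (8) fails, Remark 2 gives a matrix $A_{i+1}$ with $\lambda A_{i+1}v_i<\varepsilon^2|\lambda|^2/2$, and we continue. Since $|\Pi_Cy|=\operatorname{dist}(y,C^\circ)$, we have $|\Pi_C(y+y')|\le|\Pi_Cy+y'|$. Hence
$$|(i+1)v_{i+1}|^2\le|iv_i|^2+(i\varepsilon^2+L^2)|\lambda|^2 .$$
Summing gives $|v_i|^2\le(\varepsilon^2/2+L^2/i)|\lambda|^2$. So the round has at most $\lceil2L^2/\varepsilon^2\rceil$ steps.

If (8) holds, then (6) gives
$$\rho(z+\tau v_i)^2\le(1-\tau\varepsilon^2+\tau^2L^4)\,\rho(z)^2=\Big(1-\frac{\varepsilon^4}{4L^4}\Big)\rho(z)^2 .$$
Polish $z+\tau v_i\in C$ and begin a new round there.

Every round starts from a point of at most $\omega$ bits, so all numbers have polynomial length. A polished point has $\rho=0$ or $\rho^2\ge2^{-\omega}$. Unless multipliers are returned, we reach $\rho=0$ within $O(\omega L^4/\varepsilon^4)$ rounds.

**Proof of (b):** We first reduce $I_H$ to a fixed-point problem. Let $v(\lambda)=\Pi_C(\lambda A)$, so that $\lambda Av(\lambda)=|v(\lambda)|^2$. By (2) and (4),
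$$\lambda\Phi(v(\lambda))\ge|v(\lambda)|\big(|v(\lambda)|-\eta|\lambda|\big)\ge|\lambda|^2/\kappa^2\qquad(\lambda\in\Lambda). \tag{9}$$
On the box $E=\{\lambda\in\Lambda:\|\lambda\|\le3\kappa^2\}$ define
$$W(\lambda)=e-\Phi(v(\lambda)),\qquad\Theta(\lambda)=\Pi_E(\lambda+W(\lambda)).$$
The map $\Theta$ can be evaluated in polynomial time and has a Lipschitz constant of polynomial length. Let $R$ be an integer of polynomial length that bounds $|W(\lambda)|+|\lambda'|$ for $\lambda,\lambda'\in E$. Put $\delta=\min\{1/R,2^{-\omega}\}$. By Lemma 1(a), it suffices to obtain an improvement from any rational $\lambda\in E$ for which $\lambda'=\Theta(\lambda)$ satisfies $|\lambda'-\lambda|\le\delta$.

The vector $y=\lambda+W(\lambda)-\lambda'$ is normal to $E$ at $\lambda'$. Since $0\in E$, we have $y\lambda'\ge0$. Suppose that $\|\lambda'\|=3\kappa^2$. Then $|\lambda|\ge2\kappa^2$, and (9) gives $\lambda W(\lambda)\le|\lambda|-|\lambda|^2/\kappa^2\le-2$. But then
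$$y\lambda'=\lambda W(\lambda)+(\lambda'-\lambda)\big(W(\lambda)-\lambda'\big)\le-2+\delta R<0,$$
a contradiction. So $y$ is normal to $\Lambda$ at $\lambda'$, and hence $y\in\Lambda^\circ$. It follows that
$$\rho(v(\lambda))\le|W(\lambda)-y|\le\delta .$$
Since $\delta^2<2^{-\omega}$, polishing $v(\lambda)$ yields an improvement.

For hardness, take $\psi$ from Lemma 1(b). Replace it by $(1-\theta)\,\mathrm{id}+\theta\psi$, where $1/\theta\ge1$ is a Lipschitz bound read from the circuit. This keeps the fixed points and gives $L_\psi\le2$. With $r$ as in Lemma 3, consider
$$\max a\quad\text{subject to}\quad r(a,y)=0 .$$
The map $\Phi_0=(a,r)$ is $4$-Lipschitz and differs from the identity by at most $|a|/8$. Remark 1 turns it into a valid instance of $I_H$ with conditioning 8. By Lemma 3(ii) with $\gamma=0$, every improvement gives a fixed point of $\psi$.

**Proof of (c):** We first reduce $I_M$ to local search. The candidates are the rational points of $C$ with at most $\omega$ bits. The initial candidate is $0$, and the cost is $\rho^2$. Costs have polynomial length, so scaling and rounding turn them into integers without changing their order.

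If $\lambda=\lambda(z)\ne0$, obtain $v$ satisfying (5). Remark 2(i) gives a piece containing $z+tv$ for all small $t>0$. By (5) and (6), $\rho(z+tv)<\rho(z)$ for such $t$. The minimizer of $\rho^2$ over the intersection of this piece with $C$ is therefore a cheaper candidate. Take it as the neighbor of $z$. Every local optimum then has $\rho=0$.

For hardness, take a local search instance and any label $s_*$. If $s_*$ is terminal, the instance is solved. Otherwise let $\Gamma$ be given by Lemma 4 and consider
$$\max a\quad\text{subject to}\quad \min\{2a,4a\}-\Gamma(a,w)\le0 .$$
An improvement has $\Gamma(a,w)\ge2a>|a|$, and so reveals a terminal label.

It remains to supply the ascent directions. With $\nu=-\mu\ge0$, the Lagrangian is
$$\beta_0a+\nu\big(\Gamma(a,w)-\min\{2a,4a\}\big).$$
The expression multiplying $\nu$ is $5$-Lipschitz in $a$. At a point $(a,w)\ne0$, take $\xi$ from Lemma 4(iii). The derivative in the direction $(1/20,\xi)$ is at least $\beta_0/20+\nu/4$.

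At the origin, the derivatives in the directions $(1,0)$ and $(-1,0)$ are $\beta_0-2\nu$ and $4\nu-\beta_0$. The larger of them is at least
$$\tfrac35(\beta_0-2\nu)+\tfrac25(4\nu-\beta_0)=(\beta_0+2\nu)/5 .$$
Remark 1 now gives a valid instance of $I_M$ with $n=k^2+1$ and conditioning $O(\sqrt k)$. ∎

**Corollary 1.1:** *$I_H$ reduces to $I_M$ if and only if* PPAD $\subseteq$ PLS. *$I_M$ reduces to $I_H$ if and only if* PLS $\subseteq$ PPAD. *Each problem can be solved in polynomial time if and only if every problem in its class can.*

**Proof:** Compose the reductions of Theorem 1(b) and (c). ∎

Both inclusions are known to fail relative to suitable oracles; see [8] and the work cited there.

**Remark 4:**

(i) The reduction to PPAD uses (2) and (4) only through (9). It applies whenever we are given variations $v(\lambda)\in C$ that satisfy (9), can be evaluated in polynomial time, and have a Lipschitz constant of polynomial length. In this form the contrast is simple. Brouwer's theorem uses ascent directions at one point that depend continuously on the multiplier. Local search uses ascent directions at every point, with no continuity.

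(ii) We do not settle the exact case $\varepsilon=0$ of part (a). It contains the linear complementarity problem for a matrix $M$ with positive principal minors. To see this, maximize $a$ subject to $y^+-My^--aq=0$, where $y^\pm$ are the positive and negative parts of $y$. The generalized Jacobians in $y$ have the form $I-J+MJ$, with $J$ diagonal and $0\le J\le I$. Their determinants are convex combinations of $1$ and the principal minors of $M$. So Clarke's condition fails, and any improvement, divided by $a$, solves the complementarity problem.

## III. Two Extensions

Clarke's version can be proved either by a fixed-point argument or by descent. One might suspect that this alone accounts for Theorem 1(a). The next result shows that having both arguments available leaves a problem as hard as any in PPAD $\cap$ PLS. By [6], this is the class CLS associated with gradient descent.

**Theorem 1A:** *Assume H1 and H2. Finding an improvement, given the inputs of both $I_H$ and $I_M$, is complete for* PPAD $\cap$ PLS. *It remains hard with $T=1$ and with conditioning, in both senses, polynomial in $n$.*

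**Proof:** The problem of solving either one of a PPAD instance and a PLS instance is complete for PPAD $\cap$ PLS. By Theorem 1, our problem reduces to it.

Conversely, take $\psi$ and $\gamma$ from Lemma 1(c), with $r$ as in Lemma 3. Here $L_\psi\le d$, so $r$ has an integer Lipschitz constant $L_r$ polynomial in $d$. Take also a local search instance, with $\Gamma$ as in Lemma 4. Put $\zeta=\gamma/(256d)$. In the variables $(a,y,y',w)$, with $y,y'\in\mathbb R^d$, consider

$$
\begin{aligned}
\max\ & a\\
\text{subject to }\ & r(a,y)+\zeta y'=0,\\
& \|y'\|/16-a-\Gamma\big(a,w/(48k)\big)\le0 .
\end{aligned}
$$

Suppose that an improvement reveals no terminal label. Then Lemma 4(ii) gives $\|y'\|\le32a$, and so $\|r(a,y)\|\le\gamma a/(8d)$. By Lemma 3(ii) we obtain a $\gamma$-approximate fixed point of $\psi$. Every improvement thus solves one of the two instances.

For the input of $I_H$, let $A_0(a,y,y',w)=(a,\ y+\zeta y',\ -a)$. The error of this approximation is at most $|a|/8+|y'|/16+|w|/16$, which is at most a quarter of the length of the argument. With $\nu=-\mu\ge0$,
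$$|\lambda A_0|^2\ge(\beta_0+\nu)^2+|\beta|^2\ge|\lambda|^2 .$$
So Remark 1(i) applies.

For the input of $I_M$, suppose first that $(a,w)\ne0$. Let $\xi$ be the direction of Lemma 4(iii) at $(a,w/(48k))$, and put $R=(L_r+1)/\zeta$. Use the direction
$$v=(1,\ 0,\ R\operatorname{sgn}\beta,\ 96kR\,\xi).$$
The objective contributes $\beta_0$ to the derivative of the Lagrangian. The equations contribute at least $(\zeta R-L_r)|\beta|=|\beta|$. The inequality contributes at least $\nu(-R/16+1+R-1)\ge\nu$. The total is at least $|\lambda|$, and $|v|$ is polynomially bounded.

If $(a,w)=0$, use $v=(\beta_0+\nu,\ \beta,\ 0,\ 0)$. Since $\Gamma(\cdot,0)=0$, Lemma 3(iii) shows that the derivative is at least
$$|v|^2-|\beta|(\beta_0+\nu)/8\ge|v|^2/2\ge|\lambda||v|/2 .$$
Remark 1(ii) completes the proof. ∎

The hard instances of Theorem 1(b) have three state variables, while those of Theorem 1(c) have many. This difference is essential for polynomially conditioned problems: in fixed state dimension, Mordukhovich's version can be carried out efficiently for any horizon.

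**Theorem 1B:** *Assume H1 and H2, and let $L$ and $\varepsilon$ be as in Theorem 1(a). A deterministic algorithm returns either an improvement or a nonzero $\lambda\in\Lambda$ satisfying (3). Its running time is polynomial in the input length and in $(5nL/\varepsilon)^n$.*

**Proof:** We work in rounds and polish after each, as in Theorem 1(a). At a point $z$ with $\lambda=\lambda(z)\ne0$, choose a rational $R$ with
$$\varepsilon|\lambda|/(4L^2)\le R\le\varepsilon|\lambda|/(2L^2).$$
Call $v\in C$ *successful* if $|v|\le R$ and $\lambda\Phi(z+v)-\lambda\Phi(z)\ge\varepsilon|\lambda|R/2$. By (6), a successful step multiplies $\rho^2$ by at most $1-\varepsilon^2/(8L^2)$. So there are $O(\omega L^2/\varepsilon^2)$ rounds.For each $t$, try the following steps.

* Change $x_t$ alone, by each point of the grid of mesh $\varepsilon R/(2nL)$ in the ball of radius $R$.
* Change $u_t$ alone, by a positive multiple of $\pi_t=\Pi_{\Omega_t}(p_{t+1}B_t)$ with length between $R/2$ and $R$, if $\pi_t\neq0$.

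Suppose that none is successful. The second family gives $|\pi_t|\le\varepsilon|\lambda|$, which is the second condition in (3).

The function $\ell_t$ is $L|\lambda|$-Lipschitz, and every point of the ball is within $\varepsilon R/(2L)$ of a tested grid point. The first family therefore gives
$$\ell_t(x_t+\xi)-\ell_t(x_t)<\varepsilon|\lambda|R\qquad(|\xi|\le R).$$
So $\ell_t(x_t+\xi)-\varepsilon|\lambda||\xi|$ attains its maximum over the ball at an interior point $\xi^*$. The sum rule for limiting subgradients of Lipschitz functions [24] yields an element of $\partial(-\ell_t)(x_t+\xi^*)$ of length at most $\varepsilon|\lambda|$. By homogeneity, this element also lies in $\partial(-\ell_t)(0)$. Thus $\lambda$ satisfies (3), and we return it. ∎

**Remark 5:** On the hard instances of Theorem 1(c), with conditioning $\kappa$, every regular subgradient of $-\lambda\Phi$ has length at least $|\lambda|/\kappa$. The same then holds for limiting subgradients. The Lagrangian has three separate blocks, so no nonzero $\lambda$ satisfies (3) with $\varepsilon=1/(2\kappa)$. The running time in Theorem 1B therefore cannot be made polynomial in the input and $L/\varepsilon$, unless all of PLS can be solved in polynomial time.

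## IV. An Unconditional Separation

We finally leave piecewise linear data, in order to treat Halkin's theorem for constraints that are differentiable in the ordinary sense at the reference point [11].

A point is *computable* if an algorithm produces rational approximations to it of any prescribed accuracy. A map is computable if an algorithm converts such approximations to any argument into such approximations to its value. We replace H2 by:

H2$'$) The maps $g_0,g,h,f_t,q_t$ are computable, locally Lipschitz, and zero at the origin.

**Theorem 2:** *Assume H1 and H2$'$.*

(a) *If no nonzero $\lambda\in\Lambda$ satisfies (3) with $\varepsilon=0$, there is a computable improvement. This applies in particular when the data are continuously differentiable and the classical maximum principle fails.*

(b) *There is a problem with $T=1$ and $n=3$, whose data are differentiable at the origin, for which the classical maximum principle fails and improvements exist, but no improvement is computable.*

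**Proof:** (a) This is a routine consequence of metric regularity. Put $\rho_s(z)=\operatorname{dist}(se-\Phi(z),\Lambda^\circ)$. The hypothesis says that $0\notin\partial(-\lambda\Phi)(0)+C^\circ$ for every nonzero $\lambda\in\Lambda$. By Mordukhovich's criterion [21], [24, Example 9.44], there are then positive rationals $\kappa$ and $R$ such that
$$\operatorname{dist}\big(z,\{z'\in C:\rho_s(z')=0\}\big)\le\kappa\rho_s(z)\qquad(z\in C,\ |z|\le R,\ 0\le s\le R).$$

Fix a rational $s\in(0,R]$ with $4\kappa s\le R$, and put $z_0=0$. Suppose that $z_j\in C$ is rational, $|z_j|\le R$ and $\rho_s(z_j)<2^{1-j}s$. Rational points are dense in $C$, so there is a rational $z_{j+1}\in C$ with
$$|z_{j+1}-z_j|<2^{1-j}\kappa s,\qquad\rho_s(z_{j+1})<2^{-j}s .$$
It can be found by enumeration, because true strict inequalities between computable numbers can be verified in finite time. The steps have total length at most $R$, so the construction continues. The limit is a computable point of $C$ with $\rho_s=0$.

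(b) By [1], there is a computable Lipschitz map $\psi:[0,1]^2\to[0,1]^2$ with no computable fixed point. Take $\Psi$ from Lemma 3, and apply the construction of Remark 1 to
$$\max a\quad\text{subject to}\quad y-\Psi(a^2,y)=0 . \tag{10}$$
Lemma 3(i) shows that the constraint is computable and locally Lipschitz, and that it differs from $y$ by at most $\sqrt2\,a^2$. The derivative of the objective and constraint at the origin is therefore the identity. So there is no nonzero multiplier.

The improvements are exactly the points $(a,a^2y^*)$ with $a>0$ and $y^*$ a fixed point of $\psi$. They exist by Brouwer's theorem. A computable one would make $y^*$ computable. ∎

**Remark 6:** Problem (10) can be formed from any continuous self-map $\psi$ of a cube. Its constraint is continuous and is differentiable at the origin, so the multiplier rule of [11] produces a fixed point of $\psi$. That rule thus implies Brouwer's theorem directly. With the maps of Lemma 1(b), problem (10) also shows that finding an improvement is PPAD-hard for piecewise quadratic data that are differentiable at the reference process.
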